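# Wide flat minima are the low cross-entropy regions of neural networks with weakly correlated inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flatness of a minimum of a neural network can be measured by its local entropy, the log-probability that a random perturbation of the weights classifies all training patterns correctly. Replica calculations indicate that minimizers of the cross-entropy have a high local entropy. We prove that in flat regions the two quantities agree at every configuration, up to sign and a small relative error, provided that the cross-entropy is computed from the noise-averaged output. For random patterns in number proportional to the input dimension, this holds for the binary perceptron and for the first layer of any network with continuous weights. The labels are arbitrary and the weights may depend on the data. When all layers of a deep network are perturbed, it holds if the inputs of each unit have a bounded correlation matrix with the restricted isometry property. The proof rests on a new correlation inequality, a Gaussian counterpart of the Lovász local lemma, which needs no convexity and allows more constraints than dimensions. For two-layer sign networks of fixed width storing Gaussian patterns, we deduce the exact small-distance exponent of the maximal local entropy at every load below capacity. For random patterns we also show that continuous-time noisy gradient descent on the first layer, with an annealed cross-entropy, reaches zero error from an extensive neighborhood of every wide flat minimum.

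## I. Introduction

The solutions of a non-convex learning problem can differ greatly in their surroundings. Some are isolated, while others lie in wide flat minima (WFM), regions that are densely filled with solutions. Local entropy was introduced to tell these cases apart (Baldassi et al., 2015), and it has since guided the design of learning algorithms (Baldassi et al., 2016). It is the logarithm of a high-dimensional volume, and it couples all training patterns. The losses used in practice are instead sums of one term per pattern. It is not clear why minimizing such a sum should produce a large volume.

Baldassi, Pittorino and Zecchina (2020) addressed this question with the replica method. They found WFM in committee machines with continuous weights, and found that typical minimizers of the cross-entropy (CE) of the binary perceptron have a high local entropy. They estimated the volumes around trained networks by Belief Propagation, and observed that gradient descent on the CE reaches wider minima when the norm grows slowly. Related non-rigorous calculations connect local entropy with stochastic weights (Baldassi et al., 2018) and with margins (Baldassi et al., 2021).

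Rigorous work has concentrated on the binary perceptron. Its total entropy is known at small load (Bolthausen et al., 2022), where efficient algorithms also find clusters of linear diameter (Abbe et al., 2022). Typical solutions are isolated (Gong and Li, 2026), and stable algorithms cannot reliably find isolated solutions (Gong et al., 2026). These results do not give the volume around a prescribed trained network. Such a network depends on the data, and the set of solutions around it need not be convex.

Here we determine that volume in the flat regime. The results are the following.

(i) For the binary perceptron with random patterns, we show that the normalized local entropy is minus the probit CE, up to a small relative error, wherever either quantity is small compared with the number of weights. This holds at every load and for all configurations at once.

(ii) For feedforward networks of any depth with continuous weights, we bound the local entropy on both sides by the CE of the noise-averaged output. The bounds involve only eigenvalues of the correlations between the inputs of each unit. They match in the flat regime for a first layer that receives a linear number of random patterns, whatever the layers above it.

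(iii) For two-layer sign networks of fixed width with Gaussian patterns, at any load below capacity, we show that the best normalized local entropy per weight at a small distance $s$ is $-\exp[-(\kappa_*^2+o(1))/2s^2]$. Here $\kappa_*$ is the maximal margin.

(iv) For a first layer with random patterns, we show that every WFM has a basin of attraction of extensive radius under Langevin dynamics on the CE with increasing gain.

The CE in these statements is built from the Gaussian distribution function. Its relation to the logistic loss is discussed in sec. II.B.

## II. Local entropy and cross-entropy agree in flat regions

### A. Two measures of robustness

Consider patterns $\xi^\mu$ with labels $\sigma^\mu$, $\mu=1,\dots,M$. Let $\tilde W$ be a reference configuration and $W$ a random perturbation of it. Let $U$ be the probability that $W$ classifies all patterns correctly, and $p_\mu$ the probability that it classifies pattern $\mu$ correctly. We compare
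$$
\mathcal E=-\ln U\qquad\text{and}\qquad \mathcal L=-\sum_{\mu=1}^M\ln p_\mu .
$$
The perturbation consists of independent flips for binary weights and of Gaussian noise for continuous ones. Thus $-\mathcal E$ is the zero-temperature local free entropy of Baldassi et al. (2016), minus its value in the absence of patterns. A WFM is a configuration at which $\mathcal E$ is a small fraction of the number of weights. The quantity $\mathcal L$ is the CE of the classifier that outputs the label probabilities of the noisy network.

If errors on different patterns were independent, we would have $\mathcal E=\mathcal L$. When there are more patterns than inputs, however, the pre-activations of a unit obey exact linear relations. It is then not even clear that a small $\mathcal L$ implies $U>0$.

We write $\Phi$ for the standard Gaussian distribution function, $x\wedge y=\min(x,y)$ and $x_\pm=\max(\pm x,0)$. The abbreviation w.h.p. means with probability tending to one as the input dimension diverges. The positive constants $c,C$ may change from line to line, and we omit integer parts.

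### B. The case of discrete weights

Let $W\in\{\pm1\}^N$ and $x_\mu(W)=\sigma^\mu\xi^\mu\cdot W/\sqrt N$. A pattern is classified correctly if $x_\mu(W)\ge\kappa$, the usual case being $\kappa=0$. Each entry of $\tilde W$ is flipped with probability $D\in(0,1/2)$. We set $\lambda=1-2D$ and $s=\sqrt{1-\lambda^2}$, and in this model we use the Gaussian approximation of $p_\mu$:
$$
\mathcal L(\tilde W)=-\sum_\mu\ln\Phi\left(\frac{\lambda x_\mu(\tilde W)-\kappa}{s}\right).\tag{1}
$$

**Theorem 1.** *For every $\alpha>0$ and $\eta\in(0,1)$ there is $c>0$ with the following property. Fix $D$, put $E=cD^{28}N$, and draw $M=\alpha N$ patterns with independent unbiased $\pm1$ entries. Then w.h.p., simultaneously for all labels, all $\kappa$ and all $\tilde W$,*
$$
\big|\mathcal E\wedge E-\mathcal L\wedge E\big|\le\eta\,(\mathcal L\wedge E)+o(N).
$$

The proof is in Appendix B. The theorem compares the two landscapes everywhere below the level $E$. When that region is not empty, minimizing either function minimizes the other, up to the stated error. A solution with a fixed positive margin has $\mathcal L\le Ne^{-c'/D}$ at small $D$, so it lies in this region.

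For $y\ge0$, a comparison of hazard rates gives $\Phi(y)\ge1/(1+e^{-y})$. At a solution with $\kappa=0$, the loss (1) is therefore at most the logistic loss $\sum_\mu\ln(1+e^{-2\gamma x_\mu})$ with gain $\gamma=\lambda/2s$. Hence every solution with a sufficiently small logistic loss is a WFM.

### C. Networks with continuous weights

Consider a feedforward network without shared weights, in which the output of each unit is a measurable function of its pre-activation. We perturb the weight vectors of some or all units by independent Gaussians $s_jZ_j$, with $Z_j$ standard.

It costs nothing to give each pattern a score $f_\mu\in[0,1]$, which may be any measurable function of the pre-activations that the pattern produces. We then set $U=\mathbb E\prod_\mu f_\mu$ and $p_\mu=\mathbb Ef_\mu$. This covers margin constraints and positive temperatures as well as the error loss.

Let $h^\mu$ be the input vector that a unit receives on pattern $\mu$, normalized to length one. The *input correlation matrix* of the unit is $G_{\mu\nu}=h^\mu\cdot h^\nu$. A zero input is assigned the corresponding row of the identity. For $0<a\le1\le b\le B$, we call a correlation matrix **$(k,a,b,B)$-regular** if

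- its largest eigenvalue is at most $B$;
- all its principal submatrices of size at most $k$ have their eigenvalues in $[a,b]$.

The second requirement is the restricted isometry condition of Candès and Tao (2005). The matrix itself may be singular.

**Theorem 2.** *Suppose that, outside an event of probability $\vartheta$ for the perturbation, the input correlation matrices of all perturbed units are $(k,a,b,B)$-regular. Then for every $\eta\in(0,1]$,*
$$
e^{-(1+\eta)\mathcal L/a}-\Delta-\vartheta\ \le\ U\ \le\ e^{-(1-\eta)\mathcal L/b}+\Delta+\vartheta,
\qquad \Delta=\exp\left(-\frac{\eta^2ak}{32B^2}\right).\tag{2}
$$

Depth, width, activations and noise levels enter only through the hypothesis. For the first layer it concerns the data alone, and $\vartheta=0$. For hidden layers it is an assumption on the internal representations. Appendix A verifies it in the following two cases.

**Corollary 3.** *Fix $\eta\in(0,1)$ and $\beta>0$. Perturb a first layer of at most $d$ units, each with $d$ inputs. Draw $M\le\beta d$ patterns with independent unbiased $\pm1$ or standard Gaussian entries. There is $c=c(\eta,\beta)>0$ such that w.h.p., simultaneously for all labels, scores, upper layers, reference weights and noise levels,*
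$$
\mathcal E\wedge\mathcal L\le cd\quad\Longrightarrow\quad|\mathcal E-\mathcal L|\le\eta\,\mathcal L+e^{-cd}.\tag{3}
$$
*The same holds if this layer is preceded by a fixed number of fully connected sign layers of width $d$, which have independent standard Gaussian reference weights and are also perturbed, at a fixed noise level. In that case $c$ depends on their number.*

In the flat regime, the volume around the output of any learning algorithm can thus be read from single-pattern probabilities. No assumption of replica symmetry is involved.

Both restrictions in (2) are needed in some form. Repeating each pattern $b$ times multiplies $\mathcal L$ by $b$ and leaves $U$ unchanged. A perceptron above capacity has $U=0$ while $\mathcal L=O(d)$, so the term $\Delta$ cannot be dropped.

### D. A local lemma for martingales

The closest earlier inequality is that of Chen, Dafnis and Paouris (2015). If standard Gaussians $g_\mu$ have a joint Gaussian law whose covariance has *all* its eigenvalues in $[a,B]$, then for non-negative functions $f_\mu$,
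$$
\prod_\mu(\mathbb Ef_\mu^a)^{1/a}\le\mathbb E\prod_\mu f_\mu(g_\mu)\le\prod_\mu(\mathbb Ef_\mu^B)^{1/B}.\tag{4}
$$
For $M>d$ the lower bound is void, and the upper bound loses a factor $B\ge M/d$. Šidák's inequality (1967) allows singular covariances, but it concerns symmetric slabs.

We use a semigroup interpolation, as in the treatments of (4) and related inequalities by Neeman (2014) and Ledoux (2014). The new step is to split the patterns at each time into those at risk and those that are nearly safe. The former are few, so only restricted eigenvalues matter for them. The latter are handled by a large curvature of the interpolating function on an interval so short that its values hardly change. As in the local lemma of Erdős and Lovász (1975), all of many rare bad events can then be avoided, far beyond the range of the union bound.

**Lemma 4.** *Let $p_1(t),\dots,p_M(t)$, $0\le t\le t_0$, be continuous martingales with values in $[0,1]$ and deterministic initial values. Suppose that*
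$$
\mathrm d\langle p_\mu,p_\nu\rangle=G_{\mu\nu}(t)\,v_\mu(t)v_\nu(t)\,\mathrm dt,
$$
*where $G(t)$ is always $(k,a,b,B)$-regular. Then (2) holds with $\vartheta=0$, $U=\mathbb E\prod_\mu p_\mu(t_0)$ and $\mathcal L=-\sum_\mu\ln p_\mu(0)$.*

*Proof.* Write $\|g\|_G^2=g^{\mathsf T}Gg$. Suppose that $g=g'+g''$, where $g'$ has at most $k$ non-zero entries. For $0<\delta<1$, the Cauchy–Schwarz inequality gives
$$
(1-\delta)a|g'|^2-\frac B\delta|g''|^2\ \le\ \|g\|_G^2\ \le\ (1+\delta)b|g'|^2+\frac{2B}\delta|g''|^2.\tag{5}
$$

Let $\chi$ be continuous and piecewise linear on $[0,1]$, with $\chi(0)=0$ and $\chi>0$ elsewhere. Define
$$
F(p)=\exp\left(-\int_p^1\frac{\mathrm dr}{\chi(r)}\right),\qquad Y(t)=\prod_\mu F(p_\mu(t)).
$$
Then $F'/F=1/\chi$ and $F''/F=(1-\chi')/\chi^2$. Since $F'$ is locally Lipschitz on $(0,1]$, Itô's formula applies. With $g_\mu=v_\mu/\chi(p_\mu)$, the drift of $Y$ is
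$$
\frac Y2\Big(\|g\|_G^2-\sum_\mu\chi'(p_\mu)g_\mu^2\Big).\tag{6}
$$
A martingale $p_\mu$ that reaches zero stays there, and so does $Y$. Since $0\le Y\le1$, localization shows that the sign of (6) determines whether $Y$ is a sub- or a supermartingale.

Set $\delta=\eta/4$ and $\varepsilon=\delta^2a/(2B)$. Call $\mu$ *exposed* when $p_\mu\le1-\varepsilon$, and let $\tau$ be the first time at which at least $k$ indices are exposed. Before $\tau$, eq. (5) applies with $g'$ the restriction of $g$ to the exposed indices. At time $\tau$ we have $\prod_\mu p_\mu\le e^{-\varepsilon k}$.

*Lower bound.* Give $\chi$ the slope $(1-\delta)a$ below $1-\varepsilon$ and the slope $-B/\delta$ above it. The slopes differ by at most $2B/\delta$, and $(p-1+\varepsilon)_+\le\varepsilon p$. Therefore $(1-2\delta)ap\le\chi(p)\le p$, which gives
$$
p^{(1+\eta)/a}\le F(p)\le p .
$$
By (5) and (6), $Y$ is a submartingale up to $\tau$. Hence
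$$
e^{-(1+\eta)\mathcal L/a}\le Y(0)\le\mathbb EY(\tau\wedge t_0)\le U+e^{-\varepsilon k}.
$$

*Upper bound.* Use the slopes $(1+\delta)b$ and $2B/\delta$. Now $p\le\chi(p)\le(1+2\delta)bp$, so $p\le F(p)\le p^{(1-\eta)/b}$. The process $Y$ is a supermartingale up to $\tau$. The event $\{\tau>t_0\}$ therefore contributes at most $Y(0)\le e^{-(1-\eta)\mathcal L/b}$ to $U$.

For the remaining event, take $\chi(p)=Bp$ in (6). This shows that $\prod_\mu p_\mu^{1/B}$ is a supermartingale at all times. It dominates $\prod_\mu p_\mu$, and at time $\tau$ it is at most $e^{-\varepsilon k/B}=\Delta$. So $\{\tau\le t_0\}$ contributes at most $\Delta$. ∎

*Proof of Theorem 2.* Number the perturbed units so that none depends on a later one. Generate $Z_j$ as the endpoint of a Brownian motion $Z_j(t)$ that runs during $[j-1,j]$. Let $p_\mu(t)$ be the conditional expectation of $f_\mu$ given the past. It is a martingale in a Brownian filtration, and hence continuous.

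The inputs $h^\mu$ of unit $j$ are known at time $j-1$. The score $f_\mu$ depends on $Z_j$ only through $Z_j\cdot h^\mu$. On $(j-1,j)$, therefore, $p_\mu(t)$ is the heat extension of a bounded function evaluated at $Z_j(t)\cdot h^\mu$, and $\mathrm dp_\mu=v_\mu\,h^\mu\cdot\mathrm dZ_j$.

Stop all martingales at the first time $j-1$ for which the matrix of unit $j$ is not regular. This changes the expected final product by at most $\vartheta$, and Lemma 4 applies to the stopped martingales. ∎

## III. The flatness of the widest minima

Consider now $K$ sign units with $d$ inputs each, followed by any non-constant Boolean function. The receptive fields may be disjoint or identical, so this includes tree and fully connected committee and parity machines. We keep $K$ fixed, put $N=Kd$, and draw $M=\alpha N$ standard Gaussian patterns with independent unbiased labels. The capacity $\alpha_c$ is the supremum of the loads at which solutions exist w.h.p.

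Each unit has reference weights of norm $\sqrt d$, perturbed by $sZ_\ell$. Put $x^\mu_\ell=\tilde W_\ell\cdot\xi^\mu_\ell/|\xi^\mu_\ell|$. The noise-averaged output is the multilinear extension of the Boolean function, evaluated at the activations $\operatorname{erf}(x_\ell^\mu/\sqrt2s)$. Thus $\mathcal L$ is the CE of an explicit smooth network with gain $1/s$.

The margin of a pattern is the Euclidean distance from $x^\mu\in\mathbb R^K$ to the set of misclassified vectors. Let $\kappa_*$ be the maximum over $\tilde W$ of the smallest margin, and let $\mathcal E_*(s)=\min_{\tilde W}\mathcal E$.

**Theorem 5.** *(a) For every $\alpha<\alpha_c$ there is $\kappa_0>0$ such that $\kappa_*\ge\kappa_0$ w.h.p.*

*(b) Fix $\alpha,\delta>0$. For every sufficiently small fixed $s$, w.h.p. on the event $\kappa_*\ge2\delta$,*
$$
\exp\left(-\frac{(\kappa_*+\delta)^2}{2s^2}\right)\le\frac{\mathcal E_*(s)}N\le\exp\left(-\frac{(\kappa_*-\delta)^2}{2s^2}\right).
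$$
*Part (b) also holds for the binary perceptron of sec. II.B, with $\kappa=0$ and $\kappa_*=\max_W\min_\mu x_\mu(W)$.*

The proof is in Appendix C. For continuous weights, it shows that (3) applies to the widest minima throughout the satisfiable phase, once $s$ is small. At every fixed $K$ this includes the parity machine. The absence of WFM found for that machine by Baldassi, Pittorino and Zecchina (2020) is derived in the limit $K\to\infty$ at fixed distance, so the two statements are compatible.

## IV. Gradient descent with increasing gain

Suppose that only the first layer is trained, and that the scores are indicators of correct classification. Write $\mathcal L(W,s)$ for the CE at noise level $s$, and assume that the input correlation matrices are $(k,a,b,B)$-regular. Consider the dynamics
$$
\mathrm dW=-\frac1a\,\nabla\mathcal L\big(W,\sqrt{s^2-t}\,\big)\,\mathrm dt+\mathrm dZ,\qquad0\le t<s^2,\tag{7}
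$$
where $Z$ is a standard Brownian motion. For sign units, lowering the noise level is the same as raising the gain. Eq. (7) is thus a version of the growing-norm schedule tested by Baldassi, Pittorino and Zecchina (2020). For orthogonal patterns and $a=1$, it is Doob's transform of Brownian motion conditioned to end at a solution.

**Theorem 6.** *With probability at least*
$$
1-\exp\left(\frac{\mathcal L(W(0),s)}2-\frac{ak}{56B}\right),
$$
*the process (7) converges as $t\to s^2$ to a configuration with zero errors.*

*In particular, for random patterns as in the first part of Corollary 3, there is $c>0$ for which the following holds w.h.p. If $\mathcal E(\tilde W)\le cd$ at noise level $s$, and $|W(0)-\tilde W|\le cs\sqrt d$, then (7) succeeds with probability at least $1-e^{-cd}$.*

The proof is in Appendix D. The starting point may misclassify a positive fraction of the patterns, and the layers above the first are arbitrary.

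## Conclusions and future directions

When the inputs of the perturbed units are weakly correlated, the flat part of the local entropy landscape is given, to small relative error, by a sum of single-pattern losses. That sum is the CE of the noise-averaged network, and its gain sets the distance at which flatness is measured.

Three limitations remain. The range of (3) depends on $M/d$, so it is not uniform in the width at a fixed load per weight. For trained hidden layers, regularity is a hypothesis, and it can fail when the representations of a class collapse together. Finally, Theorem 6 concerns a continuous-time process started near a WFM, and it does not say how to reach that neighborhood from a random initialization.

## Appendix A: Regularity of random inputs

We use a standard consequence of Bernstein's inequality and a net argument (Vershynin, 2018, sec. 4.6). Take $n$ independent copies of a centered vector in $\mathbb R^M$, with covariance $\Sigma$ and bounded sub-Gaussian norm. Their empirical covariance differs from $\Sigma$ by at most $\eta$ on all principal submatrices of size $k$, except with probability
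$$
2(CM/k)^k\,e^{-c\eta^2n}.\tag{8}
$$
Its norm is at most $C(1+M/n)$, except with probability $e^{-cn}$.

Apply this with $n=d$, with $k$ a small multiple of $d$, and with a smaller value of $\eta$. All first-layer matrices are then regular, with $a$ and $b$ as close to one as we wish and $B=O(1)$. Normalizing Gaussian patterns changes these constants by an arbitrarily small amount. In (2) we get $\Delta\le e^{-c'd}$, and taking logarithms gives (3) for $c$ much smaller than $c'$.

Next consider a sign layer with Gaussian reference weights. Its perturbed weights are also Gaussian. Given a regular input matrix $G$, its units produce independent vectors $(\operatorname{sign}g_\mu)_\mu$, where $g$ has covariance $G$. By (4),
$$
\mathbb E\exp\Big(\sum_\mu y_\mu\operatorname{sign}g_\mu\Big)\le e^{B|y|^2/2}.
$$
Their covariance has entries $\frac2\pi\arcsin G_{\mu\nu}$, so it is a convex combination of entrywise powers of $G$. By Schur's product theorem it is regular with the same parameters as $G$. Eq. (8) therefore propagates regularity through any fixed number of layers, with joint failure probability $e^{-c'd}$. By Markov's inequality, $\vartheta\le e^{-c'd/2}$ w.h.p. This proves Corollary 3. ∎

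## Appendix B: Local entropy of the binary perceptron

We may assume that $\eta$ is small. Let $u_0(\alpha,\eta)$ be small enough, and fix $u\le u_0D^4$, so that $s\ge u^{1/8}$. Constants in this appendix do not depend on $u$ or $D$. We show that w.h.p., for all labels, $\kappa$ and $\tilde W$,
$$
e^{-(1+C\eta)\mathcal L-2u^8N}-e^{-u^6N}\ \le\ U\ \le\ e^{-(1-C\eta)\mathcal L+u^8N}+e^{-u^6N}.\tag{9}
$$

To deduce Theorem 1, use the values $u_j=2^{-j}u_0D^4$ for $j\ge1$, and set $E=u_1^7N$.

- If $\mathcal L\ge E$, the upper bound gives $\mathcal E\ge(1-C\eta)E$.
- If $u_{j+1}^7N\le\mathcal L\le u_j^7N$, the two bounds give $|\mathcal E-\mathcal L|\le C\eta\mathcal L$.
- If $\mathcal L\le u_j^7N$, the lower bound gives $\mathcal E\le2u_j^7N$.

It remains to let the largest $j$ grow slowly with $N$ and to rename $\eta$.

### 1. Embedding the flips in Brownian motion

Reserve a fixed set $J$ of coordinates. It is empty for the upper bound and has size $u^9N$ for the lower bound. For $i\in J$, keep $m_i=\lambda\tilde W_i$. For $i\notin J$, let $m_i(t)$ be independent Brownian motions started at $\lambda\tilde W_i$ and absorbed at $\pm1$, in the spirit of the walk of Lovett and Meka (2015). Their endpoints have the law of the perturbed weights.

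Let $I_t$ be the set of coordinates still moving, and define
$$
X_\mu(t)=x_\mu(m(t))-\kappa,\qquad T(t)=\frac1N\int_0^t|I_r|\,\mathrm dr,\qquad
G_{\mu\nu}(t)=\frac{\sigma^\mu\sigma^\nu}{|I_t|}\sum_{i\in I_t}\xi_i^\mu\xi_i^\nu .
$$
Then $\mathrm d\langle X_\mu,X_\nu\rangle=G_{\mu\nu}\,\mathrm dT$, and $G$ has unit diagonal. Let $\theta$ be the time at which $T$ reaches $S=s^2-u$.

The absorption times $\tau_i$ are i.i.d. with mean $s^2$, and their law does not depend on $\tilde W$. The eigenfunction expansion on $(-1,1)$ shows that, for $t\ge1$, both $\mathbb P(\tau_i>t)$ and $R(t)=\mathbb E(\tau_i-t)_+$ are within absolute constant factors of $s^2e^{-\pi^2t/8}$. Define $t_1$ and $t_2$ by $R(t_1)=2u$ and $R(t_2)=u/2$. Then $1<t_1<t_2\le C\ln(1/u)$.

We have $T(t)=N^{-1}\sum_{i\notin J}\tau_i\wedge t$. By Hoeffding's inequality, except with probability $e^{-3u^3N}$,
$$
t_1\le\theta\le t_2,\qquad cuN\le|I_{t_2}|\le|I_{t_1}|\le CuN.
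$$
There are at most $N$ distinct non-empty sets $I_t$, and they are independent of the patterns. Apply (8) to each of them with $k=u^2N$, and use $\|\xi\|\le C\sqrt N$. By Markov's inequality, w.h.p. over the patterns, the event
$$
\mathcal G=\big\{\theta\le t_2,\ \ |I_\theta|\le CuN,\ \ G(t)\text{ is }(u^2N,1-\eta,1+\eta,C/u)\text{-regular for }t\le\theta\big\}
$$
has probability at least $1-e^{-u^3N}$. This probability does not depend on $\tilde W$, $\kappa$ or the labels.

For a continuous $f:\mathbb R\to[0,1]$ and a standard Gaussian $g$, set
$$
p_\mu(t)=\mathbb E_g f\big(X_\mu(t)+\sqrt{S-T(t)}\,g\big),\qquad\mathcal L_f=-\sum_\mu\ln p_\mu(0).
$$
Stop these processes at $\theta\wedge t_2$, or earlier if regularity fails. They are martingales that satisfy the hypothesis of Lemma 4, with $\Delta\le e^{-c\eta^2u^4N}$. Hence
$$
e^{-(1+C\eta)\mathcal L_f}-e^{-u^5N}\le\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_\mu f(X_\mu(\theta))\Big]\le e^{-(1-C\eta)\mathcal L_f}+e^{-u^5N}.\tag{10}
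$$

To compare $\mathcal L_f$ with $\mathcal L$, write $\ell(y)=-\ln\Phi(y)$. For small $u$,
$$
|y'-y|\le Cu^{1/8}(1+|y|)\quad\Longrightarrow\quad|\ell(y')-\ell(y)|\le\eta\,\ell(y)+u^{10}.\tag{11}
$$
Indeed, $|(\ln\ell)'|$ is at most $C(1+y)$ for $y\ge0$ and at most $C/(1+|y|)$ for $y\le0$. This settles the range $y\le5\sqrt{\ln(1/u)}$. Beyond it, both values of $\ell$ are below $u^{10}$.

In what follows $\zeta=u^{1/4}$.

### 2. Upper bound

Condition on the history up to $\theta$, on the event $\mathcal G$. Choose at most $k$ patterns, and let $z_\mu=X_\mu(\theta)_-$ for these and $z_\mu=0$ for the others. If the endpoint $W$ is a solution, then
$$
\sum_\mu z_\mu\big(x_\mu(W)-x_\mu(m(\theta))\big)\ge|z|^2.
$$
The left side is a linear form in the independent centered variables $W_i-m_i(\theta)$, $i\in I_\theta$. By regularity, its squared coefficients sum to at most $Cu|z|^2$. Hoeffding's inequality bounds the probability by $e^{-|z|^2/C_1u}$.

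Apply this to the patterns with $X_\mu(\theta)<-\zeta$, or to $k$ of them if there are more. The conditional probability of a solution is at most
$$
\prod_\mu f(X_\mu(\theta))+e^{-u^2N},\qquad f(x)=e^{-(x+\zeta)_-^2/C_1u}.
$$

We can write $f(x)=\mathbb P(x+\zeta+\rho\ge0)$, where $\rho\ge0$ has tail $\mathbb P(\rho\ge r)=e^{-r^2/C_1u}$. Put $y=X_\mu(0)/s$, and distinguish whether $\rho$ exceeds $su^{1/8}(1+|y|)$. This gives
$$
p_\mu(0)\le\Phi(y')+e^{-cu^{-1/2}(1+|y|)^2}\le(1+u^{10})\,\Phi(y'),
$$
with $y'$ as in (11). Therefore $\mathcal L_f\ge(1-\eta)\mathcal L-2u^{10}M$, and (10) gives the upper bound in (9).

### 3. Lower bound

Take a continuous $f$ with $\mathbf 1_{x\ge2\zeta}\le f(x)\le\mathbf 1_{x\ge\zeta}$. By (11), $\mathcal L_f\le(1+\eta)\mathcal L+u^{10}M$. By (10), the event
$$
\mathcal G\cap\{X_\mu(\theta)\ge\zeta\text{ for all }\mu\}
$$
has probability at least $e^{-(1+C\eta)\mathcal L-u^8N}-e^{-u^5N}$. We show that on this event the conditional probability of a solution is at least $e^{-u^8N}$.

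Let the walks finish, and put $r_\mu=(\zeta/2-X_\mu(\infty))_+$. Each remaining increment of $X_\mu$ is sub-Gaussian with variance parameter $Cu$. Hence $\mathbb Er_\mu^2\le e^{-c/\sqrt u}$, and with probability at least $1/2$,
$$
|r|\le e^{-c'/\sqrt u}\sqrt N .
$$

We remove this deficit with the reserved coordinates, by the duality behind Kashin representations (Lyubarskii and Vershynin, 2010). Let $A$ be the $M\times|J|$ matrix with entries $\sigma^\mu\xi_i^\mu/\sqrt N$. For a unit vector $y$, the variable $|\sum_\mu y_\mu\xi_i^\mu|$ is sub-Gaussian, and Khintchine's inequality bounds its mean below by $1/\sqrt2$. Concentration over $i\in J$ and a net argument show that w.h.p.
$$
\|A^{\mathsf T}y\|_1\ge\tfrac12u^9\sqrt N\,|y|
$$
for all $y$ with at most $u^{18}N$ non-zero entries.

For a general $y$, the part outside its $u^{18}N$ largest entries has Euclidean norm at most $u^{-9}\|y\|_1/\sqrt N$. Since $\|A\|\le C$, it follows that
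$$
\sqrt N\,|y|\le u^{-19}\big(\|A^{\mathsf T}y\|_1+\|y\|_1\big)\qquad\text{for all }y\in\mathbb R^M.
$$
The bracket is the support function of $A[-1,1]^J+[-1,1]^M$. We can therefore write $r=Aw+e$, with
$$
\|w\|_\infty,\ \|e\|_\infty\le u^{-19}|r|/\sqrt N\le u.
$$
Add $w$ to the reserved coordinates. They remain in $[-1,1]$ because $u\le2D$, and now every $X_\mu$ is at least $\zeta/2-u$.

Finally we round. For an $M\times n$ matrix with entries in $[-1,1]$ and $n\le M$, any point of $[-1,1]^n$ can be moved to a vertex while changing each row product by at most $C\sqrt{n\ln(2M/n)}$ (Spencer, 1985; Lovász et al., 1986). With $n=u^9N$, this changes each $X_\mu$ by at most $u$, so the result is a solution. The perturbation chooses these particular values on $J$ with probability at least $D^{|J|}\ge2e^{-u^8N}$. This proves (9). ∎

## Appendix C: Margins

### 1. Positive margin below capacity

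Take $\alpha<\alpha'<\alpha_c$, and choose $\delta$ with $(1+\delta)\alpha/\alpha'<1-3\delta$. Draw $M'=\alpha'N$ patterns and fix a solution. For one unit, let $w$ be its weights, $\tau_\mu$ its outputs, and $\Xi$ its $M'\times d$ pattern matrix divided by $\sqrt d$.

W.h.p. $\|\Xi\|\le C$. Moreover, for a small $\zeta>0$, w.h.p. every submatrix formed by at least $(1+\delta)d$ rows, or by at most $(1-\delta)d$ rows, has smallest singular value at least $\zeta$. Indeed, a $\zeta$-net and the Gaussian small-ball bound show that this fails, while $\|\Xi\|\le C$, with probability at most $2^{M'}C^d\zeta^{\delta d}$. In particular, at most $(1+\delta)d$ patterns have $|(\Xi w)_\mu|\le\zeta/2$.

Keep a uniformly random subset of $\alpha N$ patterns. This is a sample at load $\alpha$. W.h.p. the set $S$ of retained patterns with $|(\Xi w)_\mu|\le\zeta/2$ has at most $(1-2\delta)d$ elements.

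Let $y$ be a probability vector on the retained patterns. Let $q$ be its mass outside $S$, and put $m=\sqrt d\,|\Xi^{\mathsf T}(\tau_\mu y_\mu)_\mu|$. Pairing with $w$ gives $m\ge\zeta q/2$.

For a second bound, add to $S$ the $\delta d$ indices outside it where $y$ is largest. The remaining entries of $y$ have norm at most $q/\sqrt{\delta d}$. The singular value bound then gives
$$
m\ge\zeta(1-q)-Cq/\sqrt\delta .
$$
Together the two bounds give $m\ge c$ for every $y$. By the minimax theorem, some $w'$ with $|w'|\le\sqrt d$ has $\tau_\mu(\Xi w')_\mu\ge c$ on all retained patterns. Doing this for each unit preserves the hidden outputs and proves Theorem 5(a).

### 2. The exponent

The bound on the norm of the pattern matrices gives $\kappa_*\le C$. For a standard Gaussian $g\in\mathbb R^K$ we use two estimates:
$$
\mathbb P(s|g|\ge r)\le e^{-(r/s-\sqrt K)_+^2/2},\qquad
\mathbb P(x+sg\in O)\ge c\,e^{-(r/s+\sqrt K)^2/2}.\tag{12}
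$$
In the second, $O$ is a translated orthant at distance $r$ from $x$, and the bound follows by integrating over a cube of side $s$ in $O$.

At a configuration of margin $\kappa_*$, the first estimate gives $\mathcal L\le Ne^{-(\kappa_*-\delta/2)^2/2s^2}$ for small $s$. Eq. (3) then yields the upper bound in (b).

For the lower bound, put $\kappa=\kappa_*+\delta$, and suppose that some $\tilde W$ has $\mathcal E\le Ne^{-\kappa^2/2s^2}$. By (3), $\mathcal L\le3Ne^{-\kappa^2/2s^2}$. By the second estimate in (12), at most $Ne^{-c/s^2}$ patterns have margin below $\kappa-\delta/4$. Call these patterns exceptional.

Now change the scores, and accept a pattern only if its margin is at least $\kappa-\delta/2$. Denote the new quantities by a prime. A pattern that is not exceptional has $-\ln p'_\mu\le e^{-c/s^2}$.

For an exceptional pattern, let $r_\mu$ be the distance from $x^\mu$ to the correctly classified set. The first estimate in (12) gives $r_\mu^2\le Cs^2(1-\ln p_\mu)$. The new acceptance set contains a translated orthant within distance $r_\mu+C$ of $x^\mu$. Hence $-\ln p'_\mu\le C/s^2-C\ln p_\mu$.

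Summing over the patterns gives $\mathcal L'\le Ne^{-c/s^2}$. By (3), $U'>Ke^{-d/2}$, which exceeds the probability that some $|Z_\ell|$ is larger than $2\sqrt d$. So there is an accepted configuration whose units have norms at most $(1+2s)\sqrt d$. After normalization its margin is at least $(\kappa-\delta/2)/(1+2s)>\kappa_*$, a contradiction.

For the binary perceptron, repeat the argument with $K=1$, with $\lambda x_\mu$ in place of $x^\mu$, and with Theorem 1 in place of (3). That theorem applies because $e^{-c/s^2}\ll D^{28}$. In the last step, $U'>0$ directly gives a binary configuration with margin above $\kappa_*$. ∎

## Appendix D: Convergence of the dynamics

We may assume that $\mathcal L(W(0),s)$ is finite, so that the drift is smooth for $t<s^2$. Let $p_\mu(t)$ be the probability of correct classification at $W(t)$ and noise level $\sqrt{s^2-t}$. By the heat equation, $\mathrm dp_\mu=\nabla p_\mu\cdot\mathrm dW$. Put $\Lambda=7B/a$ and $\varepsilon=1/(2\Lambda)$, and define
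$$
\chi(p)=p-\Lambda(p-1+\varepsilon)_+,\qquad\Psi=\sum_\mu\int_{p_\mu}^1\frac{\mathrm dr}{\chi(r)} .
$$
Since $p/2\le\chi(p)\le p$, we have $\mathcal L\le\Psi\le2\mathcal L$. Let $\tau$ be the first time at which $\Psi\ge\varepsilon k$. Before $\tau$, fewer than $k$ patterns have $p_\mu\le1-\varepsilon$.

For a given unit, the gradient of $p_\mu$ is $v_\mu h^\mu$. Set $g_\mu=v_\mu/\chi(p_\mu)$, and split $g=g'+g''$ as in Lemma 4. Then $v_\mu/p_\mu=g_\mu-e_\mu$, with $|e_\mu|\le|g''_\mu|/2$. The unit contributes $\|g\|_G^2\,\mathrm dt$ to the quadratic variation of $\Psi$. Its contribution to the drift is
$$
-\frac1a\,g^{\mathsf T}G(g-e)+\frac12|g'|^2+\frac{1-\Lambda}2|g''|^2 .
$$
Use $g^{\mathsf T}Ge\le\|g\|_G^2/8+B|g''|^2/2$, and apply (5) with $\delta=1/3$ to the term $\frac3{4a}\|g\|_G^2$. The contribution is then at most
$$
-\frac18\|g\|_G^2-\frac B4|g''|^2\ \le\ -\frac1{16}\|g-e\|_G^2.\tag{13}
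$$

Sum over the units. The left side of (13) shows that $e^{\Psi/4}$ is a supermartingale up to $\tau$. Hence
$$
\mathbb P(\tau<s^2)\le e^{\Psi(0)/4-\varepsilon k/4}\le e^{\mathcal L(W(0),s)/2-ak/56B}.
$$

The right side of (13) gives $\mathbb E\int_0^{\tau\wedge s^2}|\nabla\mathcal L|^2\,\mathrm dt\le16\Psi(0)$. Switch the drift off at $\tau$. The resulting process has a drift of finite energy, so it does not explode and it converges at time $s^2$. By Girsanov's theorem, its law is absolutely continuous with respect to Wiener measure.

Under Wiener measure, $p_\mu(t)$ converges almost surely to the indicator that the endpoint classifies $\mu$ correctly. The same is therefore true for our process. If $\tau$ does not occur, then $p_\mu(t)\ge e^{-\varepsilon k}$ throughout, so all these indicators equal one.

For the last assertion, consider the gradient of $\ln p_\mu$ with respect to the normalized pre-activations. It is $1/s$ times the mean of a standard Gaussian vector conditioned on an event of probability $p_\mu$. By Jensen's inequality its squared norm is at most $-2s^{-2}\ln p_\mu$. Thus $|\nabla\mathcal L|^2\le2B\mathcal L/s^2$, and
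$$
\sqrt{\mathcal L(W(0),s)}\le\sqrt{\mathcal L(\tilde W,s)}+\sqrt{B/2}\;\frac{|W(0)-\tilde W|}s .
$$
By (3), the right side is an arbitrarily small multiple of $\sqrt d$ when $c$ is small. By Appendix A, $ak/B$ is at least a fixed multiple of $d$. ∎
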